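\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}

\begin{center}
{\Large\bf Last Passage Percolation for the Partially\medskip\\
Asymmetric Simple Exclusion Process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent{\bf Abstract}: For two-sided Bernoulli initial data, Pr\"ahofer and Spohn identified the space-time law of the TASEP height function through a last passage percolation with boundary conditions. We extend this representation, up to a small error, to the nearest neighbor ASEP with any fixed nonzero drift and densities in $(0,1)$. In the stationary case the ASEP and the TASEP can be coupled so that the expected distance between their heights is bounded uniformly in space and time. For two different densities and a time horizon $T$, the bound is a power of $\log T$. We also prove that the stationary height variances of the two processes differ by a bounded amount.

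\section{Introduction}

Consider the asymmetric simple exclusion process (ASEP) on $\IZ$ in which a particle attempts jumps to the right with rate $1+q$ and to the left with rate $q$. An attempt succeeds if the target site is vacant. Up to a reflection and a choice of the time unit, every nearest neighbor ASEP with nonzero drift is of this form. The case $q=0$ is the TASEP.

To begin with, start the process from the Bernoulli measure of density $\frac12$, and let $N^q_t$ be the net number of jumps across the bond $(0,1)$ during $[0,t]$. For every $q$ its mean is $t/4$, and its fluctuations are of order $t^{1/3}$ \cite{BS}.

For $q=0$, Pr\"ahofer and Spohn \cite{PS} expressed the whole process $t\mapsto N^0_t$ through a last passage percolation. Their theorem covers the height function at all space-time points, and allows different densities on the two sides of the origin. It is the basis of the limit theorems in \cite{FS,BC,BFP}. For $q>0$ no such representation is available. One-point limit laws were derived from exact formulas \cite{TW,AB,A}, and convergence to the KPZ fixed point is the subject of \cite{QS,ACH1,ACH2}. These limit theorems show that, close to one characteristic, the two processes agree in law up to $o(t^{1/3})$. They give no rate.

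We know of two finer statements in the literature. For step initial data, Borodin and Olshanski \cite{BO} relate the ASEP height at one point exactly to the determinantal process which governs the TASEP. Ferrari and Fontes \cite{FF} show that one tagged particle of the stationary ASEP follows a Poisson process, as in the TASEP, up to a stationary error.

In this note we compare the entire space-time evolutions. In the present example we construct a single coupling of the two processes for which
\begin{equation}\label{intro}
\sup_{t\geq0}\,\IE\big|N^q_t-N^0_t\big|<\infty\,.
\end{equation}

Here is the heuristic reason. Increasing $q$ amounts to inserting exchanges of neighboring sites into the trajectory. Each of them flips one corner of the height function. The usual response is to let this perturbation propagate into the future. By time reversal it may equally well be propagated into the past, and we may choose the direction in which it dies first. To survive for a time $r$ in the future, the flip must sit at an approximate minimum of the height on the scale $n=r^{2/3}$. To survive in the past, it must sit at an approximate maximum. Both conditions together force three random walks to stay ordered on either side of the flip, which has probability $(n^{-3/2})^2=r^{-2}$. A given space-time point is therefore reached by about $\int_1^\infty r^{2/3}r^{-2}dr<\infty$ perturbations.

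Section 2 contains the general result and the construction of the coupling. The estimate $r^{-2}$ is proved in Sections 3 and 4. In Section 5 we return to the current and the two-point function.

\section{Last passage percolation with a small error}

A {\it profile} is a function $h:\IZ\to\IZ$ with increments $h(j)-h(j-1)=1-2\eta_j$, where $\eta\in\{0,1\}^\IZ$ is the particle configuration. Each site $j$ carries two independent Poisson clocks, which act by
\begin{align*}
h(j)&\mapsto \min\{h(j-1),h(j+1)\}+1&&\text{(up ring, rate $1+q$)},\\
h(j)&\mapsto \max\{h(j-1),h(j+1)\}-1&&\text{(down ring, rate $q$)}.
\end{align*}
Let $\mu_{\rho_-,\rho_+}$ be the product measure with density $\rho_-$ on $j\leq0$ and $\rho_+$ on $j\geq1$, and let $\mu_\rho=\mu_{\rho,\rho}$. We denote by $h^q_t(j)$ the evolution from $\mu_{\rho_-,\rho_+}$ with $h^q_0(0)=0$. Thus $h^q_t(0)=2N^q_t$.

The last passage model of \cite{PS} is as follows. Take independent $\ell_\pm\geq0$ with $\IP(\ell_+\geq n)=(1-\rho_+)^n$ and $\IP(\ell_-\geq n)=\rho_-^n$. The weights $w(m,n)$, $m,n\geq0$, vanish at $(m,0)$ for $m\leq\ell_+$ and at $(0,n)$ for $n\leq\ell_-$. The other weights are independent exponentials, with rate $1-\rho_+$ on the axis $n=0$, rate $\rho_-$ on the axis $m=0$, and rate $1$ elsewhere. Let $G(m,n)$ be the largest total weight of an up/right path from $(0,0)$ to $(m,n)$, and set
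\[
\tilde h_t(j)=|j|+2\,\#\{(m,n):\ m,n\geq1,\ m-n=j,\ G(m,n)\leq t\}\,.
\]
Theorem 2.1 of \cite{PS} states that the fields $\tilde h_t(j)$ and $\max\{h^0_t(j),|j|\}$ have the same law.

\begin{theorem}\label{main}
Let $q>0$ and $0<\rho_-,\rho_+<1$. There is a constant $C=C(q,\rho_-,\rho_+)$ with the following properties.\smallskip\\
{\rm(i)} If $\rho_-=\rho_+$, the processes $h^q$ and $h^0$ can be coupled such that
\begin{equation}
\IE\big|h^q_t(j)-h^0_t(j)\big|\leq C\qquad\text{for all } j\in\IZ,\ t\geq0\,.
\end{equation}
{\rm(ii)} In general, for every $T\geq3$ they can be coupled such that
\begin{equation}
\IE\big|h^q_t(j)-h^0_t(j)\big|\leq C(\log T)^C\qquad\text{for all } j\in\IZ,\ 0\leq t\leq T\,.
\end{equation}
Consequently $h^q$ can be coupled with the last passage percolation such that $\IE\big|\max\{h^q_t(j),|j|\}-\tilde h_t(j)\big|$ obeys the same bounds.
\end{theorem}

The bound in (i) cannot be replaced by one which tends to $0$ as $t\to\infty$. Indeed, $h^q_{t+1}(0)<h^q_t(0)$ has a fixed positive probability, whereas $h^0$ never decreases.

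We will vary $q$ in an interval $(0,q_0]$ and drop the superscript. The constants $c,C$ may depend on $q_0$ and $\rho_\pm$, but not on $q$ or $T$.

Let us define the perturbation created at $(x,s)$, $0<s<T$. Let $h'_s$ arise from $h_s$ by exchanging the occupations of $x$ and $x+1$. This changes the height only at $x$, and only if $h_s$ has a corner there. For $t>s$ we evolve $h'$ with the clocks of $h$. Given the trajectory $h$, these clocks consist of its jumps, together with Poisson rings at the places where they have no effect on $h$.

For $t<s$ we use the mirror construction and let time decrease. Every jump of $h$ counts as a ring of the direction in which $h$ now moves. We add independent Poisson down rings of rate $1+q$ and up rings of rate $q$, and discard those which would affect $h$. Then $h'$ is evolved with these rings.

Set
\[
D_t=D_t(x,s)=\{j:\ h'_t(j)\neq h_t(j)\}\,,\qquad 0\leq t\leq T\,.
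\]
The update rules are monotone, so $|h'_t-h_t|=2$ on $D_t$. The times at which $D_t\neq\emptyset$ form an interval with end points $s-\tau^-$ and $s+\tau^+$. If there is no corner we put $\tau^\pm=0$. Let $\tau=\min\{\tau^-,\tau^+\}$. For $D$ to spread over a distance $\ell$ in time $r$, a chain of $\ell$ rings is needed, which has probability at most $2(Cr)^\ell/\ell!$. We refer to this as finite speed of propagation.

\begin{proposition}\label{life}
For all $x$ and $3\leq r\leq\min\{s,T-s\}$,
\begin{equation}\label{touch}
\IP(\tau\geq r)\leq Cr^{-2}(\log r)^C\,.
\end{equation}
If $\rho_-=\rho_+=\rho$, then with probability at least $1-Cr^{-3}$ the set $D_{s\pm r}$ lies within distance $Cr^{2/3}\log r$ of $x\pm(1-2\rho)r$.
\end{proposition}

The proposition is proved in Section 4. Treating the symmetric part of the ASEP generator as a perturbation of the TASEP is also the starting point of \cite{QS}. Here we turn that perturbation into a coupling.\medskip

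\noindent{\it Proof of Theorem \ref{main}}: We first work on the ring $\{-M+1,\ldots,M\}$, with the product measure $\mu=\mu_{\rho_-,\rho_+}$ as initial law. A trajectory of configurations determines the heights through $h_0(0)=0$. Given $(x,s)$, let $\alpha$ and $\beta$ be the configuration trajectories of $h$ before and after time $s$, and let $\alpha'$ and $\beta'$ be those of $h'$.

The ASEP is the TASEP with additional exchanges at rate $q$ on each bond. Differentiating with respect to this Poisson intensity gives, for every bounded measurable functional $\Psi$ of the trajectory,
\begin{equation}\label{russo}
\frac{d}{dq}\IE\Psi=\sum_x\int_0^T\IE\big[\Psi(\alpha,\beta')-\Psi(\alpha,\beta)\big]\,ds\,.
\end{equation}

Define a measure $\IQ$ on quadruples $(\alpha,\beta,\alpha',\beta')$ as follows. Choose $\eta$ according to counting measure, and let $\eta'$ be $\eta$ with $x$ and $x+1$ exchanged. Run the pair forward from time $s$ with common clocks to obtain $(\beta,\beta')$. Independently, run it backward with common clocks, the two rates being interchanged, to obtain $(\alpha,\alpha')$. On the ring, counting measure is invariant and time reversal interchanges the rates. Therefore
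\begin{equation}\label{sym}
\text{the law of $(\alpha,\beta,\alpha',\beta')$ is } \mu(\alpha_0)\,d\IQ\,.
\end{equation}
Note that the weight depends only on $\alpha$, so it does not alter the conditional law of $(\alpha',\beta')$ given $(\alpha,\beta)$. By construction, $\IQ$ is invariant under the exchange of primed and unprimed trajectories.

The event
\[
B=\{\tau^-<\tau^+\}\cap\{0\notin D_0,\ M\notin D_0\}
\]
is invariant under the same exchange. On $B$, the configurations $\alpha_0$ and $\alpha'_0$ have equally many particles in each half of the ring, so $\mu(\alpha_0)=\mu(\alpha_0')$. Hence $\IE[1_B\Psi(\alpha,\beta')]=\IE[1_B\Psi(\alpha',\beta)]$. Equation (\ref{russo}) becomes $\frac d{dq}\IE\Psi=\IE\,\mathcal G_q\Psi$, where
\begin{equation}
\mathcal G_q\Psi=\sum_x\int_0^T\IE\big[1_B\Psi(\alpha',\beta)+1_{B^c}\Psi(\alpha,\beta')-\Psi(\alpha,\beta)\,\big|\,h\big]\,ds\,.
\end{equation}

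The operator $\mathcal G_q$ generates a Markov jump process on trajectories, with $q$ in the role of time. Its jump rate is at most $2MT$, so the forward equation has a unique solution. Thus, if we start this process from a TASEP trajectory, then at each $q$ its state is distributed as the ASEP with parameter $q$. We couple $h^0$ and $h^{q_0}$ as its states at $0$ and $q_0$.

A jump changes the height at $(j,t)$, by $2$, exactly when $j\in D_t$ and $t$ lies on the side of $s$ which is replaced. (On $B$ the normalization $h_0(0)=0$ is not affected.) Put
\begin{equation}\label{Gamma}
\Gamma(j,t)=\sum_x\int_0^T\IP\big(j\in D_t(x,s),\ \tau\geq|t-s|\big)\,ds\,.
\end{equation}
If $B$ occurs, or if $\tau^-\geq\tau^+$, the side with the shorter lifetime is replaced. Such jumps change $h_t(j)$ at mean rate at most $\Gamma(j,t)$. If $\tau^-<\tau^+$ and $0\in D_0$, then $\tau=s$, and such jumps have mean rate at most $\Gamma(0,0)$. In the remaining case $j\in D_t$ and $M\in D_0$. By finite speed of propagation its rate vanishes as $M\to\infty$, and $\Gamma$ converges boundedly to the corresponding quantity on $\IZ$.

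The couplings are tight because their marginals converge. By Fatou's lemma, any limit point as $M\to\infty$ satisfies
\begin{equation}
\IE\big|h_t^{q_0}(j)-h^0_t(j)\big|\leq2\int_0^{q_0}\big(\Gamma(j,t)+\Gamma(0,0)\big)\,dq\,,\qquad j\in\IZ,\ t\leq T\,.
\end{equation}

It remains to bound (\ref{Gamma}). Write $r=|t-s|$. The terms with $r\leq3$ or $|x-j|>Cr$ contribute at most a constant. By (\ref{touch}) the others contribute at most $C\int_3^Tr^{-1}(\log r)^Cdr$. This proves (ii).

If $\rho_-=\rho_+$, the second part of Proposition \ref{life} leaves only $Cr^{2/3}\log r$ relevant values of $x$, and
\begin{equation}\label{Gbound}
\Gamma(j,t)\leq C+C\int_3^\infty\big(r^{-4/3}(\log r)^C+r^{-2}\big)\,dr\leq C\,.
\end{equation}
This bound does not depend on $T$. Continuing the couplings arbitrarily after time $T$ and taking a limit point as $T\to\infty$ proves (i). The last assertion follows from \cite[Theorem 2.1]{PS}.\eop

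\section{Comparison of height profiles}

In this section all profiles evolve with common clocks. The evolution commutes with adding constants and preserves the order $f\leq g$. It also preserves the order of configurations, that is, the property that $f-g$ is nondecreasing. Let $H_t(i,j)$ be the height at $(j,t)$ for the initial profile $|\cdot-i|$. Then
\begin{equation}\label{env}
h_t(j)\leq h(i)+H_t(i,j)
\end{equation}
for every initial profile $h$, and
\begin{equation}\label{quad}
j\mapsto H_t(i,j)-H_t(i',j)\quad\text{is nondecreasing for } i<i'\,.
\end{equation}

Put $\sigma=q/(1+q)$. The first lemma combines G\"artner's exponential transform \cite{Ga} with the dynamics on the labels of second class particles, as used in \cite{BS}. Suppose that $f-g$ is nondecreasing and takes even values. Call a profile $h$ {\it intermediate} if $f-h$ and $h-g$ are nondecreasing. Let $\cZ$ be the $\sigma$-field generated by the trajectories of $f$ and $g$.

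\begin{lemma}\label{lin}
Let $h^1,\ldots,h^n$ be intermediate and $c_1,\ldots,c_n$ real. If $\sum_ac_a\sigma^{h^a(j)/2}\geq0$ for all $j$, then $\sum_ac_a\IE\big(\sigma^{h^a_t(j)/2}\big|\cZ\big)\geq0$ for all $j$ and $t$.
\end{lemma}
{\it Proof}: Call a site second class if it is occupied in $g_t$ and vacant in $f_t$. The label $k=(f_t(j)-g_t(j))/2$ increases by one at each second class site and is constant otherwise. For intermediate $h$ we can write
\[
h_t(j)=\tfrac12\big(f_t(j)+g_t(j)\big)+\hat h_t(k)\,,
\]
where $\hat h_t$ has increments $\pm1$. If $j$ and $j+1$ are both second class, a ring at $j$ leaves $f,g$ unchanged and acts on $\hat h$ as the same ring at $k$. All other rings leave $\hat h$ unchanged. Given $\cZ$, the rings of the first kind are Poisson processes restricted to known sets of times.

Condition also on the times and positions of these rings. Only finitely many of them influence $\hat h_t(k)$, and each is independently an up ring with probability $1/(1+\sigma)$. By inspection, the mean of $\sigma^{\hat h(k)/2}$ after a ring at $k$ is
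\[
\frac{\sqrt\sigma}{1+\sigma}\Big(\sigma^{\hat h(k-1)/2}+\sigma^{\hat h(k+1)/2}\Big)\,,
\]
whether or not the two neighbors are equal. So the conditional means evolve by linear maps with nonnegative coefficients, and these maps are the same for all intermediate profiles.\eop

The evolution therefore almost commutes with minima. Overtaking bounds with a similar purpose appear in \cite{QS,ACH2}.

\begin{lemma}\label{min}
Let $f,g$ be as above and $h=f\wedge g$. For $K>0$,
\begin{align}
\IP\big(h_t(j)\leq f_t(j)\wedge g_t(j)-2K\big)&\leq2\sigma^K\,,\label{min1}\\
\IP\big(h_t(j)\neq f_t(j)\wedge g_t(j),\ |f_t(j)-g_t(j)|\geq2K\big)&\leq q\sigma^K\,.\label{min2}
\end{align}
\end{lemma}
{\it Proof}: Let $2m=f_t(j)\wedge g_t(j)-h_t(j)\geq0$, and let $k$ be the label of $j$. Lemma \ref{lin}, applied to $\sigma^{h/2}\leq\sigma^{f/2}+\sigma^{g/2}$, gives $\IE(\sigma^{-m}|\cZ)\leq1+\sigma^{|k|}$. Now apply Markov's inequality to $\sigma^{-m}$ and to $\sigma^{-m}-1$.\eop

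Next we show that a flip can survive only if (\ref{env}) is almost an equality.

\begin{lemma}\label{surv}
Let $h$ have a corner at $0$, and let $D_t$ be the set on which the evolutions of $h$ and of the flipped profile differ. For a finite interval $I$ and an integer $K\geq2$,
\[
\IP(D_t\cap I\neq\emptyset)\leq3K\,\IP\big(h(0)+H_t(0,j)\leq h_t(j)+5K\text{ for some }j\in I\big)+9K|I|\sigma^K.
\]
\end{lemma}
{\it Proof}: Denote the two profiles by $h^-\leq h^+$, normalized by $h^-(0)=0$ and $h^+(0)=2$. Let $f=h^+$ on $j\leq0$, continued with slope $1$ to the right. Let $g=h^+$ on $j\geq0$, continued with slope $-1$ to the left. Then $h^+=f\wedge g$. The profiles $h^\pm$ and $w=|\cdot|$ are intermediate, and
\[
\sigma^{h^-/2}-\sigma^{h^+/2}\leq(1-\sigma)\,\sigma^{w/2}\,.
\]
For $j\in D_t$ we have $h^-_t(j)=h_t^+(j)-2\leq f_t(j)\wedge g_t(j)-2$. So Lemma \ref{lin} yields
\[
\IP(j\in D_t|\cZ)\leq\IE\big(\sigma^{d(j)}\big|\cZ\big)\,,\qquad 2d(j)=H_t(0,j)-f_t(j)\wedge g_t(j)+2\,.
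\]
Both $d(j)$ and the event $j\in D_t$ depend on $j$ only through its label $k$. Since $w\geq f\vee g-2$, we have $d(j)\geq|k|$. Summing over the labels which occur in $I$, we obtain
\[
\IP(D_t\cap I\neq\emptyset)\leq(2K+1)\,\IP\big(\min_Id\leq K\big)+|I|\sigma^K\,.
\]
By (\ref{min1}), $f_t\wedge g_t\leq h^+_t+2K$ on $I$, except with probability $2|I|\sigma^K$. In that case $d(j)\leq K$ implies $H_t(0,j)\leq h^-_t(j)+4K$. This implies the event in the lemma, whether $h=h^-$ or $h=h^+$.\eop

We also need to know that information travels along characteristics. Write
\[
v_\lambda=1-2\lambda\,,\qquad m_\lambda(j,t)=2\lambda(1-\lambda)t+v_\lambda j
\]
for the characteristic speed and the mean height at density $\lambda$. From now on, all densities other than $0$ and $1$ lie in a fixed compact subset of $(0,1)$. The following argument is that of Emrah, Janjigian and Sepp\"al\"ainen \cite{EJS}, which rests on an identity of Rains \cite{R} and was brought to the ASEP by Landon and Sosoe \cite{LS}. We include a proof because we need uniformity in $q$.

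\begin{lemma}\label{loc}
There is $c_0>0$ with the following property. Let $1\leq u\leq r$ and $\delta=c_0u/r$. Let $h$ have law $\mu_{\lambda,\lambda+\delta}$, and let $f$ arise from $h$ by removing the particles at $j\geq1$. For each $t\leq r$,
\[
\IP\big(h_t=f_t\text{ on }(-\infty,v_\lambda t-u]\big)\geq1-Ce^{-cu^3/r^2}\,.
\]
With $Cr$ in place of $C$, the bound holds for all $t\leq r$ simultaneously.
\end{lemma}
{\it Proof}: For densities $a,b$ let $\kappa=b(1-a)/(a(1-b))$. Let $L_\kappa$ be the generator of the semigroup $F\mapsto\IE[\kappa^{N_t}F(\eta_t)]$. It is a bounded perturbation of the ASEP generator, so the local functions are a core. The weight $\kappa$ compensates the change of $\mu_{a,b}$ under a jump across $(0,1)$. Hence, for local $F$ and $n$ large,
\[
\mu_{a,b}(L_\kappa F)=\sum_{|i|\leq n}\mu_{a,b}\big((\eta_{i+1}-\eta_i)F\big)=(b-a)\,\mu_{a,b}(F)\,.
\]
Starting from $\mu_{a,b}$ we thus have $\IE[\kappa^{N_t}F(\eta_t)]=e^{(b-a)t}\mu_{a,b}(F)$. The choice $F=\kappa^{(h(j)-h(0))/2}$ gives
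\begin{equation}\label{rains}
\log\IE\,\kappa^{h_t(j)/2}=(b-a)t+\frac j2\log\frac{b(1-b)}{a(1-a)}=\frac12\int_a^b m_\nu(j,t)\,d\log\frac{\nu}{1-\nu}\,.
\end{equation}

Take $(a,b)=(\lambda,\lambda+\delta)$, and let $\lambda^*$ be the density whose odds are $\kappa$ times those of $\lambda+\delta$. Let $h^*$ and $g$ agree with $h$ on $j\geq0$ and have density $\lambda^*$, resp.\ $1$, on the left. Then $h=f\wedge g$ and $h^*\leq g$.

Let $j=\lfloor v_\lambda t-u/2\rfloor$. If $c_0$ is small, then $\partial_\nu m_\nu(j,t)=2(v_\nu t-j)\geq u/2$ for $\lambda\leq\nu\leq\lambda^*$. The Schwarz inequality and (\ref{rains}), used for $h$ and for $h^*$, give
\[
\IE\,\kappa^{(h_t(j)-h^*_t(j))/4}\leq\big(\IE\,\kappa^{h_t(j)/2}\;\IE\,\kappa^{-h^*_t(j)/2}\big)^{1/2}\leq e^{-c\delta^2u}\,.
\]
Take $K=c'\delta u$ with $c'$ small. Then $g_t(j)\geq h^*_t(j)>h_t(j)+4K$, except with probability $e^{-c\delta^2u/2}$. By (\ref{min1}) it follows that $f_t(j)\leq g_t(j)-2K$, and by (\ref{min2}) that $h_t(j)=f_t(j)$, except with an additional probability $C\sigma^K$. Since $f_t-h_t$ is nonnegative and nondecreasing, it then vanishes on $(-\infty,j]$.

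For the last assertion apply this at integer times. The leftmost discrepancy travels a distance $u/2-2$ in one unit of time with probability at most $Ce^{-cu}$.\eop

A profile with law $\mu_\lambda$ can be placed between $h$ and $f$, so the conclusion of the lemma holds for it as well. The reflection $h(j)\mapsto h(-j)$ preserves the dynamics and gives a mirror version. In particular, let $\zeta$ have law $\mu_\lambda$, let $\eta$ be any configuration, and let $1\leq u\leq t$. Except with probability $Ce^{-cu^3/t^2}$,
\begin{equation}\label{comp}
\begin{aligned}
\eta\geq\zeta\text{ on }(-\infty,i]\quad&\Longrightarrow\quad\eta_t\geq\zeta_t\text{ on }(-\infty,i+v_\lambda t-u]\,,\\
\eta\leq\zeta\text{ on }(i,\infty)\quad&\Longrightarrow\quad\eta_t\leq\zeta_t\text{ on }(i+v_\lambda t+u+1,\infty)\,.
\end{aligned}
\end{equation}

From here to the end of Section 4, $r$ is large and
\begin{equation}
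u=\lceil r^{2/3}\log r\rceil\,,\qquad\delta=c_0u/r\,,\qquad K=\lceil(\log r)^2\rceil\,.
\end{equation}
A quantity is {\it negligible} if it is $O(r^{-A})$ for every $A$, uniformly in $q$, $x$, $s$ and the auxiliary densities. An event is negligible if its probability is.

\begin{lemma}\label{tube}
Let $g$ have law $\mu_\lambda$, with $g(0)=0$. Outside a negligible event, every profile $h$ with
\[
h=g\ \text{ on }[-8u,8u]\,,\qquad h(y)\geq v_\lambda y-\delta|y|/4\ \text{ for }|y|\geq8u
\]
satisfies $h_t(j)=g_t(j)$ for all $t\leq r$ and $|j-v_\lambda t|\leq2u$.
\end{lemma}
{\it Proof}: Let $\overline g$ and $\underline g$ agree with $g$ on $[-4u,4u]$. Outside this interval, $\overline g$ is empty on the right and full on the left. For $\underline g$ we add particles on the right up to density $\lambda+\delta$, and remove particles on the left down to density $\lambda-\delta$.

Outside a negligible event, by Lemma \ref{loc}, either modification on the right alone affects only $j>v_\lambda t+3u$. Either modification on the left alone affects only $j<v_\lambda t-3u$. The update rule is local, so the two effects superpose. Hence $\underline g_t=g_t=\overline g_t$ for $|j-v_\lambda t|\leq2u$.

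For $|y|\geq8u$ the mean of $\underline g(y)$ is at most $v_\lambda y-\delta|y|$, and $\delta^2u\geq c(\log r)^3$. By Hoeffding's inequality, $\underline g(y)\leq v_\lambda y-\delta|y|/4$ for all these $y$, outside a negligible event. Then $\underline g\leq h\leq\overline g$, and the claim follows by monotonicity.\eop

\section{The lifetime of a perturbation}

We now prove Proposition \ref{life}. It suffices to consider large $r$.

\subsection{Stationary density}

Let $\rho_-=\rho_+=\rho$. We use two known facts.\smallskip

(a) {\it Color-position symmetry} \cite{AAV}. Start the multi-species ASEP with the particle of class $i$ at site $i$. At any fixed time, the resulting permutation of $\IZ$ has the same law as its inverse. Now $H_t(i,j)$ is the number of classes $\leq i$ at sites $>j$ plus the number of classes $>i$ at sites $\leq j$. So the arrays $(H_t(i,j))_{i,j}$ and $(H_t(j,i))_{i,j}$ have the same law.\smallskip

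(b) {\it The two-species stationary measure} \cite{M}. For $\lambda^-<\lambda^+$ there is a pair $\zeta^-\leq\zeta^+$, stationary under common clocks, with marginals $\mu_{\lambda^\pm}$. It is obtained from a stationary queue which runs from right to left, with independent Bernoulli arrivals of density $\lambda^-$ and services of density $\lambda^+$. A service which finds $k$ customers and no simultaneous arrival is left unused with probability $\sigma^k$, and every other service produces a departure. Then $\zeta^+$ marks the services and $\zeta^-$ the departures. In particular $(\zeta^-_i)_{i\geq1}$ and $(\zeta^+_i)_{i\leq0}$ are independent.\smallskip

The use of such independence for a two-sided comparison is borrowed from the study of geodesics in \cite{BBS}.

Shift $(x,s)$ to the origin, write $h$ for the profile at that time, and normalize $h(0)=0$. Both $h$ and $h'$ have Bernoulli increments, and they agree away from $0$. Apply Lemma \ref{loc} and its mirror version to each of them. Outside a negligible event,
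\begin{equation}\label{where}
D_t\subset[v_\rho t-u-1,\ v_\rho t+u+1]\qquad\text{for all }|t|\leq r\,.
\end{equation}
For negative times we have used that, by stationarity, the pair $(-h,-h')$ evolves in reversed time as two ASEP profiles of density $1-\rho$ with common clocks. This proves the second part of the proposition.

Let $I=[j_-,j_+]$ with $j_\pm=\lfloor v_\rho r\rfloor\pm2u$, and condition on $h$. Suppose that $H_r(0,j)\leq h_r(j)+5K$ for some $j\in I$. Then (\ref{env}) and (\ref{quad}) imply
\begin{equation}\label{twosides}
\begin{aligned}
h(y)+H_r(y,j_-)-H_r(0,j_-)&\geq-5K\qquad\text{for }y\geq0\,,\\
h(y)+H_r(y,j_+)-H_r(0,j_+)&\geq-5K\qquad\text{for }y\leq0\,.
\end{aligned}
\end{equation}
By (a), the probability of (\ref{twosides}) does not change if the two arguments of $H_r$ are interchanged. The event then concerns the increments near the origin of two profiles, started from steps at $j_-$ and at $j_+$.

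Put $\theta=3u/r$, and run the pair of (b), with $\lambda^\pm=1-\rho\pm\theta$, on the same clocks. By (\ref{comp}), outside a negligible event the following holds at time $r$ on $[-u,u]$. The configuration started from the step at $j_-$ dominates $\zeta^-_r$, and the one started from the step at $j_+$ is dominated by $\zeta_r^+$. Let $S$ be the profile of $1-\zeta^+_r$ on the left and $1-\zeta^-_r$ on the right, with $S(0)=0$. By (b) it has law $\mu_{\rho-\theta,\rho+\theta}$. The interchanged version of (\ref{twosides}) implies $h\geq S-5K$ on $[-u,u]$. By Lemma \ref{surv},
\[
\IP(D_r\cap I\neq\emptyset\,|\,h)\leq3K\,\IP\big(h\geq S-5K\text{ on }[-u,u]\,\big|\,h\big)+\text{negligible}\,,
\]
uniformly in $h$, with $S$ independent of $h$.

For the past we apply the same bound to $-h$. The event becomes $h\leq S'+5K$, where $S'$ has law $\mu_{\rho+\theta,\rho-\theta}$. Given $h$, past and future are independent. Together with (\ref{where}) this yields
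\begin{equation}\label{three}
\IP(\tau\geq r)\leq9K^2\,\IP\big(S-6K<h<S'+6K\text{ on }[-u,u]\big)+\text{negligible}\,,
\end{equation}
with $S,h,S'$ independent.

The two sides of the origin in (\ref{three}) are independent. On each side we have three independent walks whose probabilities of an up step are $p-\theta$, $p$, $p+\theta$, with $p=\rho$ or $p=1-\rho$. Let $z_1<z_2<z_3$ be the corresponding odds. Let $x_a$ be $3K(a-1)$ plus the number of up steps of walk $a$. The requirement is that $x_1<x_2<x_3$ during the first $u$ steps.

As in \cite{OC}, the quantity $\det(z_a^{x_b})_{a,b}/\prod_az_a^{x_a}$ is a martingale, because each of its six terms is one. It is bounded as long as the $x_a$ are ordered, it vanishes at a collision, and it tends to $1$ almost surely. So the probability of never colliding is its initial value,
\[
\prod_{a<b}\big(1-(z_a/z_b)^{3K}\big)\leq C(K\theta)^3\,.
\]
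A collision after step $u$ is negligible, since $\theta^2u\geq(\log r)^3$. Therefore
\begin{equation}\label{stat}
\IP(\tau\geq r)\leq CK^8\theta^6\leq Cr^{-2}(\log r)^{22}\,,
\end{equation}
uniformly for $\rho$ in compact subsets of $(0,1)$.

\subsection{Decreasing step density}

Let $\rho_->\rho_+$. We will dominate the local law of the process by a multiple of a stationary law. Replacing $r$ by $r(\log r)^{-15}$, we may assume $s\geq r(\log r)^{15}$. It suffices to bound $\IP(\tau\geq r/2)$.

Let $\lambda$ be the point of $[\rho_+,\rho_-]$ closest to $(1-x/s)/2$. Put $s_0=s-r/2$ and $x_0=\lfloor x-v_\lambda r/2\rfloor$. Then $x_0\leq v_\lambda s_0$ if $\lambda>\rho_+$, and $x_0\geq v_\lambda s_0-1$ if $\lambda<\rho_-$. Set
\[
U=s_0^{2/3}\log r\,,\qquad\vartheta=2U/s_0\,,\qquad\lambda^-=\rho_+\vee(\lambda-\vartheta)\,,\qquad\lambda^+=\rho_-\wedge(\lambda+\vartheta)\,.
\]
Couple the initial configuration, site by site and monotonically, with configurations $\zeta^\pm$ of law $\mu_{\lambda^\pm}$. Outside a negligible event,
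\begin{equation}\label{sand}
\eta_{s_0}\geq\zeta^-_{s_0}\ \text{ on }(-\infty,x_0+2U]\,,\qquad\eta_{s_0}\leq\zeta^+_{s_0}\ \text{ on }[x_0-2U,\infty)\,.
\end{equation}
Indeed, the first inequality holds everywhere if $\lambda^-=\rho_+$, and it follows from (\ref{comp}) otherwise. The second is symmetric.

Let $J=(x_0-8u,x_0+8u]$. Let $J_-$ and $J_+$ be the adjacent intervals on the left and on the right, each of length $n=\lceil u(\log r)^8\rceil$. Call a configuration on an interval {\it regular} if, for every $m$, the number of particles in each subinterval of length $m$ is within $2\sqrt m\log r$ of $\lambda m$. By our assumption on $s$, we have $\vartheta=o(\delta)$ and $n=o(s_0^{2/3})$. Hence, by (\ref{sand}) and Hoeffding's inequality, the following event $E$ has a negligible complement: $\eta_{s_0}$ is regular on $J_-\cup J\cup J_+$, and
\[
h_{s_0}(x_0+y)-h_{s_0}(x_0)\geq v_\lambda y-\delta|y|/4\qquad\text{for }|y|\geq8u\,.
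\]

\begin{lemma}\label{dom}
For every $\xi\in\{0,1\}^J$ we have $\IP(E,\ \eta_{s_0}=\xi\text{ on }J)\leq3\mu_\lambda(\xi)$.
\end{lemma}
{\it Proof}: For a configuration $\omega$ on $J_-\cup J\cup J_+$, let $P(\omega)$ be its probability at time $s_0$. We first claim that
\begin{equation}\label{mono}
P(\omega)\leq P(\tilde\omega)
\end{equation}
whenever the profile of $\tilde\omega$ lies below that of $\omega$ and has the same end points. It suffices to lower one corner. On the ring we use (\ref{sym}) at time $s_0$, with $h'\leq h$. Suppose $M\notin D_0$. Compared with $\alpha_0$, the configuration $\alpha'_0$ has either the same particle numbers in the two halves, or one more particle on the left and one less on the right. Since $\rho_->\rho_+$, this gives $\mu(\alpha_0)\leq\mu(\alpha'_0)$. By the symmetry of $\IQ$ we obtain $P(\omega)\leq P(\tilde\omega)+\IP(M\in D_0)$. Letting $M\to\infty$ proves (\ref{mono}).

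We now lower the profile by means of $J_\pm$, so that it can be resampled on $J$. Side intervals are used in a similar way for line ensembles, see \cite{D}. Let $k=\lceil\sqrt u(\log r)^2\rceil$. Given a regular $\omega$ which equals $\xi$ on $J$, construct $\tilde\omega$ at random as follows. Replace $\xi$ by a sample $\tilde\xi$ of $\mu_\lambda$, and abandon the construction unless $\tilde\xi$ is regular. Fill $k$ uniformly chosen holes in $J_-$. Remove $k'=k+|\tilde\xi|-|\xi|$ uniformly chosen particles from $J_+$, where $|\xi|$ is the number of particles in $\xi$.

The construction succeeds with probability at least $\frac12$. By regularity, $k'=k(1+o(1))$ and (\ref{mono}) applies to $\omega$ and $\tilde\omega$. Let $a$ be the number of holes of $\omega$ in $J_-$ and $b$ its number of particles in $J_+$. Both are determined by $\xi$ and $\tilde\omega$. For fixed $\tilde\omega$, the sum over $\omega$ of the transition probabilities is at most
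\[
\mu_\lambda(\tilde\xi)\,\frac{\binom{n-a+k}{k}\binom{n-b+k'}{k'}}{\binom ak\binom b{k'}}
=(1+o(1))\,\mu_\lambda(\tilde\xi)\Big(\frac\lambda{1-\lambda}\Big)^{k-k'}=(1+o(1))\,\mu_\lambda(\xi)\,.
\]
Here we used that $a=(1-\lambda)n+O(\sqrt n\log r)$, that $b=\lambda n+O(\sqrt n\log r)$, and that $k\log r=o(\sqrt n)$. With (\ref{mono}) it follows that
\[
\sum_\omega P(\omega)\leq2(1+o(1))\,\mu_\lambda(\xi)\sum_{\tilde\omega}P(\tilde\omega)\leq3\mu_\lambda(\xi)\,,
\]
where the first sum is over the regular $\omega$ which equal $\xi$ on $J$.\eop

Let $g$ agree with $h_{s_0}$ on $[x_0-8u,x_0+8u]$ and have independent Bernoulli increments of density $\lambda$ outside. Evolve $g$ from time $s_0$ with the clocks of $h$, and use the same additional rings for its backward perturbation. By Lemma \ref{dom}, the joint law of the increments of $g$ and of these clocks, restricted to $E$, is at most three times the stationary one.

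Hence Lemma \ref{tube} and (\ref{where}) apply to $g$ outside a negligible event. During $[s_0,s_0+r]$, the heights $h$ and $g$ then agree within distance $2u$ of the characteristic through $(x_0,s_0)$. The perturbation of $g$ created at $(x,s)$ stays within distance $u+2$ of that line. Since perturbations evolve by a local rule, those of $h$ and $g$ coincide in this time interval. Thus $\IP(\tau\geq r/2)$ is at most three times its stationary value, plus a negligible term. Now (\ref{touch}) follows from (\ref{stat}).

\subsection{Increasing step density}

Let $\rho_-<\rho_+$. Then $h_0=f\wedge g$, where $f$ and $g$ are stationary profiles of densities $\rho_-$ and $\rho_+$, coupled monotonically site by site. Put $\varepsilon=(\rho_+-\rho_-)^2/10$.

Suppose first that $|f_s(x)-g_s(x)|\geq\varepsilon r$, say with $f_s(x)<g_s(x)$. Fix a large constant $C_1$ and then a small $\varepsilon_1>0$. Profiles are Lipschitz, and heights change only at rings. So, outside a negligible event, $g-f\geq2K$ at time $s-\varepsilon_1r$ on the interval $|j-x|\leq C_1\varepsilon_1r$. By (\ref{min2}), $h=f$ there. By finite speed of propagation, the perturbations of $h$ and $f$ coincide for $|t-s|\leq\varepsilon_1r$. By (\ref{stat}), this case contributes at most $Cr^{-2}(\log r)^{22}$.

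Suppose now that $|f_s(x)-g_s(x)|<\varepsilon r$. We show that the shock destroys the perturbation. We need the following law of large numbers. If $e$ is a stationary profile of density $\lambda$, then outside a negligible event
\begin{equation}\label{lln}
\big|e_{s+r}(j)-e_s(x)-m_\lambda(j-x,r)\big|\leq\varepsilon r\qquad\text{for }|j-x|\leq C_1r\,.
\end{equation}
To see this, shift $(x,s)$ to the origin and change the density on the left to $\lambda\mp\gamma$, with $\gamma>0$ small and fixed. By finite speed of propagation, this changes the heights in question by at most $C\gamma r$. For the modified profiles, (\ref{rains}) and Markov's inequality give the upper, resp.\ lower, bound $m_\lambda\pm C\gamma r$, except with probability $e^{-c\gamma^2r}$.

Let $H$ refer to the clocks after time $s$, and put $\bar\rho=(\rho_-+\rho_+)/2$. Apply (\ref{env}) and (\ref{lln}) to a stationary profile of density $\bar\rho$. For $|j-x|\leq C_1r$ this gives
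\[
H_r(x,j)\geq m_{\bar\rho}(j-x,r)-\varepsilon r\,.
\]
On the other hand, $h\leq(f+g)/2$ and $\frac12(m_{\rho_-}+m_{\rho_+})(\cdot,r)=m_{\bar\rho}(\cdot,r)-5\varepsilon r$. So (\ref{lln}), for $f$ and for $g$, gives
\[
h_{s+r}(j)\leq\tfrac12\big(f_s(x)+g_s(x)\big)+m_{\bar\rho}(j-x,r)-4\varepsilon r\,.
\]
Finally, $h_s(x)\geq\frac12(f_s(x)+g_s(x))-\varepsilon r$ by (\ref{min1}). Outside a negligible event we conclude that
\[
h_s(x)+H_r(x,j)\geq h_{s+r}(j)+2\varepsilon r\qquad\text{for }|j-x|\leq C_1r\,.
\]
Apply Lemma \ref{surv} to this interval, conditionally on the history up to time $s$. Together with finite speed of propagation, it shows that the contribution of this case is negligible. This completes the proof of Proposition \ref{life}.\eop

\section{Current fluctuations and the two-point function}

Theorem \ref{main} uses one coupling for all space-time points. For any $n$ points with times in $[0,T]$, the largest height difference therefore has mean at most $Cn(\log T)^C$, and at most $Cn$ in the stationary case. Every joint limit law of the TASEP heights on a scale $T^\gamma$, $\gamma>0$, thus holds for the ASEP with the same densities $\rho_\pm\in(0,1)$, wherever the points are placed. This covers all phases in the diagram of \cite{PS}.

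Part (i) contains (\ref{intro}). It also gives an almost sure statement below the fluctuation scale $t^{1/3}$.

\begin{corollary}
Let $\rho_-=\rho_+=\frac12$. In the coupling of Theorem \ref{main}(i), almost surely $N^q_t-N^0_t=O(t^{1/4+\varepsilon})$ for every $\varepsilon>0$.
\end{corollary}
{\it Proof}: By Markov's inequality and the Borel--Cantelli lemma, the difference at time $n^4$ is $O(n^{1+\varepsilon})$. For both processes, \cite[Theorem 2.4]{LS} gives $\IP(|N_\ell-\ell/4|>a\ell^{1/3})\leq Ce^{-ca^{3/2}}$ for $1\leq a\leq\ell^{2/3}$. Apply this to the increments over $[n^4,n^4+\ell]$, with $a=(\log n)^2$ and integers $n\leq\ell\leq5n^3$. Over time intervals of length at most $n$, bound the current by the number of rings. Almost surely, both centered currents then vary by $O(n^{1+\varepsilon})$ on $[n^4,(n+1)^4]$.\eop

For smooth observables there is a further cancellation.

\begin{proposition}\label{var}
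Let $\rho_-=\rho_+\in(0,1)$, and let $\varphi$ have a bounded second derivative. For all $j$ and $t$,
\begin{equation}
\big|\IE\varphi(h^q_t(j))-\IE\varphi(h^0_t(j))\big|\leq C\|\varphi''\|_\infty\,.
\end{equation}
If $\varphi$ is convex, the difference is nonnegative. In particular
\begin{equation}\label{vardiff}
0\leq\operatorname{Var}h^q_t(j)-\operatorname{Var}h^0_t(j)\leq C\,.
\end{equation}
\end{proposition}
{\it Proof}: Use (\ref{russo}) with $\Psi=\varphi(X)$, where $X=h_t(j)-h_0(0)$. This is allowed because $X$ has Poisson tails. Now $\mu(\alpha_0)=\mu(\alpha_0')$ always, so the integrand equals
\[
\tfrac12\IE\big[\Psi(\alpha,\beta')+\Psi(\alpha',\beta)-\Psi(\alpha,\beta)-\Psi(\alpha',\beta')\big]\,.
\]
The bracket vanishes unless $s\leq t$, $0\in D_0$ and $j\in D_t$. In that case it equals $\varphi(X+2)+\varphi(X-2)-2\varphi(X)$, and $\tau\geq\min\{s,t-s\}$. The probability of this event, summed over $x$ and integrated over $s$, is at most $\Gamma(0,0)+\Gamma(j,t)$. Integrate over $q$, let $M\to\infty$, and use (\ref{Gbound}). Linear and quadratic $\varphi$ give (\ref{vardiff}).\eop

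Let $S^q(j,t)$ be the stationary covariance of $\eta_{t,j}$ and $\eta_{0,0}$ at density $\rho$. Then $8S^q(\cdot,t)$ is the discrete Laplacian of $\operatorname{Var}h^q_t(\cdot)$. This is Proposition 4.1 of \cite{PS}, and it holds for all $q$, see \cite{LS}. Summation by parts in (\ref{vardiff}) gives, for every compactly supported $C^2$ function $F$ and $t\geq1$,
\begin{equation}
\Big|\sum_jF\big((j-v_\rho t)t^{-2/3}\big)\big(S^q(j,t)-S^0(j,t)\big)\Big|\leq C_F\,t^{-2/3}\,.
\end{equation}
It was known from \cite{BFP,LS} that the left side tends to zero, and that near the characteristic the difference in (\ref{vardiff}) is $o(t^{2/3})$.

\section{Conclusions}

At fixed drift, backward jumps have very little effect on the space-time law of the height function. In the stationary state the last passage percolation of \cite{PS} describes the ASEP with a bounded mean error. For two different densities in $(0,1)$ the mean error is at most polylogarithmic.

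Several questions remain open. We control only the first moment of the error at each point. Good tail bounds would require estimates on the joint survival of several perturbations. We expect that the logarithms in Theorem \ref{main}(ii) can be removed, but have not proved this. The densities $0$ and $1$ are excluded because our constants degenerate there. Finally, the coupling modifies the initial configuration while preserving its law, so deterministic initial data would need a further idea.

\end{document}
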